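# Online Planning with Exponentially Less Offline Simulation

Claude

*Autonomous unpublished manuscript*

A common way to plan in a non-stationary environment is to turn simulated scenarios into a list of weight vectors, and to serve each real scenario by optimizing a randomly drawn weighted sum of $K$ performance metrics. The list is produced by an online learner that consumes a fresh scenario in every iteration. Its guarantee therefore calls for order $\log K$ scenarios, even when the metrics are as simple as the loads on consecutive time slots. We show that the number of scenarios can be exponentially smaller. Suppose the metrics are defined, up to a small slack, by polynomial inequalities in a fixed number of attributes, as thresholds, intervals, boxes and halfspaces are. Then $(\log\log K)^{O(1)}$ scenarios suffice for any fixed accuracy, for arbitrary Lipschitz concave objectives, decision sets and scenario distributions. We also prove that every method that outputs weight vectors needs $\Omega(\log\log K)$ scenarios in this setting. The algorithm reuses one small sample throughout a long run of mirror descent, by averaging over subsamples and rounding the state at every time scale.

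*Key words:* Online Planning; Offline Simulation; Sample Complexity; Bid Prices; Adaptive Data Analysis

## 1. Introduction

Weight vectors are a convenient interface between planning and execution. Once they are fixed, each period requires a single linear optimization, which can be delegated to a dispatcher or to a customer facing posted prices. Cheung, Lyu, Teo and Wang (2020) showed that this interface is rich enough for general concave objectives in non-stationary environments. Their Offline-to-Online (O2O) algorithm runs mirror descent on $T$ simulated scenarios, stores the iterates, and draws one at random in each of the $\Gamma$ real periods. With $K$ metrics measured in the maximum norm, the offline phase contributes $O(\sqrt{\log K/T})$ to the regret. They note that this matches the regret bound of mirror descent.

In that algorithm, $T$ counts both iterations and scenarios. These are different resources. An iteration costs computing time, whereas a scenario may require an expensive simulation or a day of historical data. This leads to our question: **how many scenarios does it take to learn a good list of weight vectors, when the scenarios may be reused?**

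**Example 1 (Peak Load).** A facility has $K$ consecutive time slots. Each request can be served in several ways, each occupying an interval of slots, and the planner minimizes the peak average load. For a *fixed* policy, $O(\epsilon^{-2})$ scenarios estimate all $K$ loads within $\epsilon$, since it is enough to estimate the distributions of start and end times. The O2O guarantee for *finding* a policy calls for $\epsilon^{-2}\log K$ scenarios. Changing the mirror map cannot remove this factor from the regret bound. Thresholds on $K$ points have Littlestone dimension $\lfloor\log_2K\rfloor$, so every online learner has worst-case average regret $\Omega(\sqrt{\log K/T})$ once $T\ge\log_2K$ (Ben-David et al. 2009). ■

Reuse is delicate because later weight vectors depend on the scenarios that are supposed to evaluate them. Our **main contributions** are as follows.

- We give an offline algorithm that attains accuracy $O(\epsilon)$ from $O\big((\epsilon^{-1}\log(\epsilon^{-1}\log K))^{14}\big)$ scenarios, for every semi-algebraic family of metrics (Theorem 1). It accesses scenarios only through the optimization oracle of O2O, and its online phase still draws one weight vector per period.
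- We show that $\Omega(\log\log K)$ scenarios are necessary, already for intervals with a small slack, and even when a single weight vector has zero regret (Theorem 2). The simulation requirement at fixed accuracy is thus $(\log\log K)^{\Theta(1)}$.

Section 2 reviews the literature, and Section 3 presents the model and both theorems. Section 4 treats correlation and feasibility constraints, Section 5 gives two applications, and Section 6 concludes. Proofs are in Appendix A.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the maximum norm, and $e_k$ for the $k$th unit vector. The set of probability distributions on a finite set $X$ is $\mathcal P(X)$.

## 2. Literature Review

The closest work is that of Cheung et al. (2020), who build on the stationary analysis of Agrawal and Devanur (2015). Learning prices from samples goes back to Devanur and Hayes (2009) and Vee et al. (2010). Hsu et al. (2016) and Teng and Wang (2026) obtain sample bounds by uniform convergence over all price vectors, which are polynomial in the number of resources. Teng and Wang also learn a random list of prices by an online update. Ghuge et al. (2025) and Faw et al. (2026) study allocation from one sample per request, with budgets that grow at least logarithmically in the number of resources. These papers allow arbitrary consumption vectors. We restrict the geometry of the metrics and keep the decision sets arbitrary. To our knowledge, no bound sublogarithmic in $K$ has been published for weight lists in this setting.

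Sample reuse is the subject of adaptive data analysis. General methods answer $q$ adaptively chosen queries from roughly $\sqrt q$ samples (Bassily et al. 2016), and this is optimal in general (Steinke and Ullman 2015). Our algorithm sustains $q\approx\log K$ adaptive iterations with $(\log q)^{O(1)}$ samples. It can do so because the state of mirror descent may be averaged and rounded with little loss of progress.

Several ingredients come from elsewhere. That a short list of possible queries prevents overfitting is the description-length argument of Dwork et al. (2015). Averaging over subsamples is due to Breiman (1996), and Proposition 4 is a version of the stability property proved by Soloff et al. (2024). Rounding to a short list is central to list replicability (Dixon et al. 2023). Our rounding adapts the dyadic and coordinate-by-coordinate techniques used for private thresholds and halfspaces (Bun et al. 2015, Beimel et al. 2019). Rounding between the levels of a recursion, so that randomness can be reused, is an idea of Saks and Zhou (1999). Finally, Theorem 2 resembles the result of Alon et al. (2019) that privately learning thresholds has an unbounded cost, although the proofs are different.

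## 3. Models and Analysis

### 3.1. Problem Description

In period $\gamma\in[\Gamma]$, the decision maker (DM) observes a scenario $\omega_\gamma\sim\Xi_\gamma$ and selects an outcome $f_\gamma$ from a nonempty compact set $\mathcal F(\omega_\gamma)\subseteq[0,1]^K$. The scenarios are independent but need not be identically distributed. The DM maximizes $\phi(\bar f)$, where $\bar f=\frac1\Gamma\sum_\gamma f_\gamma$ and $\phi:\mathbb R^K\to\mathbb R$ is concave and 1-Lipschitz in $\|\cdot\|$. All maps are taken to be measurable.

**Assumption 1.** *The DM learns about $\Xi_1,\dots,\Xi_\Gamma$ only by drawing $T$ independent scenarios offline, from periods of its choice.*

**Assumption 2.** *A fixed oracle returns $\mathcal O(\theta,\omega)\in\arg\max_{f\in\mathcal F(\omega)}\theta^\top f$ for every $\theta\in\mathbb R^K$ and every scenario $\omega$.*

A *weight-list policy* computes a distribution $\mu$ on $\mathbb R^K$ from the offline scenarios. In each period, it draws $\theta_\gamma\sim\mu$ independently and selects $f_\gamma=\mathcal O(\theta_\gamma,\omega_\gamma)$.

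To describe the metrics, fix a Boolean combination $\Pi(a,b)$ of polynomial inequalities in *attributes* $a\in\mathbb R^r$ and *parameters* $b\in\mathbb R^{r'}$. The sets $R_b=\{a:\Pi(a,b)\}$ are called *ranges*. Metric $k$ has a known parameter $b_k$. For a distribution $\nu$ on $\mathbb R^r$, let
$$w(\nu)=\big(\nu(R_{b_1}),\dots,\nu(R_{b_K})\big).$$

**Assumption 3.** *For some slack $\eta\ge0$, every possible outcome $f$ satisfies $\|f-w(\nu)\|\le\eta$ for some distribution $\nu$.*

In Example 1, the attributes are the start and end times, $\Pi(a,b)$ is "$a_1\le b\le a_2$", and $b_k=k$. We call this the *interval family*. Assumption 3 does not limit the number of outcomes in a scenario or how they depend on the scenario. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\Pi$.

We measure the distance between distributions using all ranges:
$$\operatorname{dist}(\nu,\nu')=\sup_b|\nu(R_b)-\nu'(R_b)|\ \ge\ \|w(\nu)-w(\nu')\|.$$
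The range family and its dual have finite VC dimension (Goldberg and Jerrum 1995). By Sauer's lemma, some set $X_0\subset\mathbb R^r$ with $3\le|X_0|\le(K+1)^{O(1)}$ realizes every pattern of membership in $R_{b_1},\dots,R_{b_K}$. For each possible outcome $f$, we can therefore fix $\operatorname{lift}(f)\in\mathcal P(X_0)$ with $\|f-w(\operatorname{lift}(f))\|\le\eta$.

### 3.2. Upper Bound on the Expected Optimum

Let $\mathcal A$ be the set of vectors $\mathbb E[\bar f]$ attainable by choosing each $f_\gamma\in\operatorname{Conv}\mathcal F(\omega_\gamma)$ with full hindsight. Define
$$\mathrm{OPT}=\sup_{u\in\mathcal A}\phi(u),\qquad \mathrm{Reg}=\mathrm{OPT}-\phi(\bar f).$$
By Jensen's inequality, $\mathrm{OPT}$ is at least the expected hindsight optimum, which is the benchmark of Cheung et al. (2020).

Let $P=\frac1\Gamma\sum_\gamma\Xi_\gamma$. The DM can sample from $P$ by simulating a uniformly random period. Put
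$$g(\theta)=\mathbb E_{\omega\sim P}\,\mathcal O(\theta,\omega),\qquad g(\mu)=\mathbb E_{\theta\sim\mu}\,g(\theta),\qquad \phi^\circ(\theta)=\max_{u\in[0,1]^K}\{\phi(u)-\theta^\top u\}.$$

**Proposition 1.** *For every $\theta$, we have $\phi^\circ(\theta)+\theta^\top g(\theta)\ge\mathrm{OPT}$.*

Indeed, every $u\in\mathcal A$ satisfies $\theta^\top u\le\theta^\top g(\theta)$ by Assumption 2, and $\phi(u)\le\phi^\circ(\theta)+\theta^\top u$.

### 3.3. Planning with Reused Scenarios

The algorithm has three components. The first is an entropic update of the kind used in O2O, written in terms of a potential. For a distribution $p$ on $\{\pm e_1,\dots,\pm e_K\}$, let $\theta(p)$ be its mean and $\mathrm{KL}(p)$ its relative entropy from the uniform distribution. For $t\ge0$ and a *state* $y\in\mathbb R^K$, define
$$V_t(y)=\min_p\Big\{t\,\phi^\circ(\theta(p))+\theta(p)^\top y+\mathrm{KL}(p)/\epsilon\Big\}.$$
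Let $\theta_t(y)$ be the value of $\theta(p)$ at the minimizer.

**Proposition 2.** *The function $V_t$ is concave and 1-Lipschitz, and $V_0(0)=0$. For every $u\in[0,1]^K$,*
$$V_{t+1}(y+u)-V_t(y)\ge\mathrm{OPT}-\epsilon/2-\|u-g(\theta_t(y))\|,\tag{1}$$
$$V_t(tu)\le t\,\phi(u)+\ln(2K)/\epsilon.\tag{2}$$

The second component is a rounding map that takes few values near any given input.

**Proposition 3.** *For each $\tau\in(0,1/2]$ there is $\delta=\Theta(\tau^3)$ with the following property. For every finite $X\subset\mathbb R^r$ with $|X|\ge3$, there are a finite set $X'\supseteq X$ and a map $\operatorname{Round}:\mathcal P(X)\to\mathcal P(X')$ such that:*

1. *$\operatorname{dist}(\operatorname{Round}(\nu),\nu)\le\tau$ for all $\nu\in\mathcal P(X)$;*
2. *for each $\nu_0\in\mathcal P(X)$, the map takes at most $N$ values on $\{\nu:\operatorname{dist}(\nu,\nu_0)\le\delta\}$, where $\ln N=O(\tau^{-4}\ln(1/\tau)+\tau^{-2}\ln\ln|X|)$;*
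3. *$\ln\ln|X'|\le\ln\ln|X|+O(\ln(1/\tau))$.*

The third component makes a computation insensitive to most of its data. A *$\rho$-thinning* of a finite set $J$ is a random subset $J'$ obtained by deleting each element independently with probability $\rho$.

**Proposition 4.** *Assign an arbitrary finitely supported distribution $\nu_{J'}$ to each subset $J'\subseteq J$. For a $\rho$-thinning $J'$, let $\bar\nu=\mathbb E[\nu_{J'}]$ and $\bar\nu^{-j}=\mathbb E[\nu_{J'}\mid j\notin J']$. Then $\operatorname{dist}(\bar\nu,\bar\nu^{-j})>\delta$ for at most $Q=O(1/(\rho\delta^2))$ indices $j$.*

**Algorithm.** Fix $\epsilon\in(0,1/2]$ and set
$$H=1+\big\lceil\log_2(\ln(2K)/\epsilon^2)\big\rceil,\qquad\tau=\epsilon/H,\qquad\rho=1/(2H).$$
Starting from $X_0$, apply Proposition 3 repeatedly to obtain maps $\operatorname{Round}_\ell:\mathcal P(X_\ell)\to\mathcal P(X_{\ell+1})$ for $\ell=0,\dots,H-1$. The offline scenarios are divided into $M$ blocks of size $n$, with $M$ and $n$ specified in Appendix A.4.

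A call at level $\ell$ advances the state by $2^\ell$ iterations. It returns a distribution $\mu$ on weight vectors, together with a distribution $\nu$ for which $w(\nu)$ estimates $g(\mu)$.

---

**Algorithm 1** $\operatorname{Advance}(\ell,t,y,J)$, where $J\subseteq[M]$ is the set of available blocks.

1. If $\ell=0$, let $\theta=\theta_t(y)$. For every $J'\subseteq J$:
   - let $\mu_{J'}$ be the point mass at $\theta$;
   - let $\nu_{J'}$ be the average of $\operatorname{lift}(\mathcal O(\theta,\omega))$ over the scenarios in the blocks of $J'$, or a fixed element of $\mathcal P(X_0)$ if $J'=\emptyset$.
2. If $\ell\ge1$, then for every $J'\subseteq J$:
   - compute $(\nu_1,\mu_1)=\operatorname{Advance}(\ell-1,\ t,\ y,\ J')$;
   - compute $(\nu_2,\mu_2)=\operatorname{Advance}(\ell-1,\ t+2^{\ell-1},\ y+2^{\ell-1}w(\nu_1),\ J')$;
   - set $\nu_{J'}=(\nu_1+\nu_2)/2$ and $\mu_{J'}=(\mu_1+\mu_2)/2$.
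3. Compute $\bar\nu=\mathbb E[\nu_{J'}]$ and $\mu=\mathbb E[\mu_{J'}]$, where $J'$ is a $\rho$-thinning of $J$.
4. Return $(\operatorname{Round}_\ell(\bar\nu),\mu)$.

**Algorithm 2** The planning policy.

1. Offline: draw $T=Mn$ scenarios from $P$, and compute $(\nu,\mu)=\operatorname{Advance}(H-1,0,0,[M])$.
2. Online: in each period $\gamma$, draw $\theta_\gamma\sim\mu$ and select $f_\gamma=\mathcal O(\theta_\gamma,\omega_\gamma)$.

---

Algorithm 1 is deterministic given the scenarios, and $\mu$ has finite support.

**Main Results.**

**Theorem 1.** *Suppose Assumptions 1–3 hold. Algorithm 2 uses $T=O((H/\epsilon)^{14})$ scenarios, where $H=O(\log(\epsilon^{-1}\log(2K)))$, and satisfies*
$$\mathbb E[\mathrm{Reg}]\le10\epsilon+4\eta+O(1/\sqrt\Gamma).$$

The proof has two parts. First, the recursion preserves the progress of mirror descent. Averaging states loses nothing because $V_t$ is concave, and each of the $H$ levels of rounding loses at most $\tau$ per iteration.

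Second, the estimates remain accurate. The state at any iteration is the sum of fewer than $H$ rounded increments, one for each nonzero binary digit of the iteration number. By Proposition 4, for most blocks $j$, each increment is the rounding of a distribution close to one that can be computed without block $j$. By Proposition 3, the state then lies in a list of at most $N^H$ states that does not depend on block $j$. A block of size $O(H\ln N/\epsilon^2)$ evaluates that entire list accurately.

### 3.4. A Lower Bound for All Weight-List Policies

The remaining dependence on $K$ cannot be removed, whatever computation is allowed offline.

**Theorem 2.** *Let $\eta\in(0,1/2]$, and suppose $\ln K\ge512^{T+1}\ln(4/\eta)$. There are an objective, outcome sets, an oracle and a finite family of scenario distributions, satisfying Assumptions 2 and 3 for the interval family with slack $\eta$, such that the following hold for every $\Gamma$.*

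1. *For each distribution in the family, a single weight vector has zero regret.*
2. *Every weight-list policy using $T$ scenarios has $\mathbb E[\mathrm{Reg}]\ge1/2$ when all the $\Xi_\gamma$ equal some distribution in the family.*

Thus $\Omega(\log\log K)$ scenarios are needed even when the slack is as small as $\exp(-\sqrt{\ln K})$. The oracle's tie-breaking is arbitrary for $\theta\ne0$.

The construction hides a path in a tree of nested intervals. Each scenario reveals most steps of the path exactly and blurs the others. With good probability, some step is blurred in all $T$ scenarios, and there any learned weight vector loses most of its remaining mass. A fresh scenario then offers an outcome that is attractive under these weights but loads the end of the path.

## 4. Extension: Correlated Distributions and Feasibility Constraints

The proof of Theorem 1 uses independence across periods only in its last step. Before that step, it establishes
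$$\mathrm{OPT}-\mathbb E\,\phi(g(\mu))\le10\epsilon+2\eta.\tag{3}$$
If the online scenarios are arbitrarily correlated with each other, we still have $\mathbb E[\bar f\mid\mu]=g(\mu)$. Hence (3) bounds the expectation of the regret that Cheung et al. (2020) use in the correlated case.

Next, return to independent periods, and suppose the DM has a closed convex feasible set $S$ and a target value $z$. Assume that some $u\in\mathcal A\cap S$ has $\phi(u)\ge z$. The function $\min\{\phi-z,\,-d(\cdot,S)\}$, where $d$ is distance in $\|\cdot\|$, is concave and 1-Lipschitz, and its benchmark is zero. Applying Theorem 1 to it bounds both $\mathbb E(z-\phi(\bar f))^+$ and $\mathbb E\,d(\bar f,S)$ by $10\epsilon+4\eta+O(1/\sqrt\Gamma)$.

## 5. Applications

### 5.1. Bid Prices for Consecutive Resources

In Example 1, the objective is nonincreasing in every load. It is then natural to restrict attention to *bid prices*, meaning weight vectors $\theta\le0$. For these policies, both bounds hold with no slack.

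**Corollary 1.** *Let all outcomes be convex combinations of indicators of intervals of $[K]$, including the empty interval, and let $\phi$ be nonincreasing. Fix a regret target in $(0,1/3)$ and a sufficiently long horizon. As $K\to\infty$, the worst-case number of scenarios needed to meet the target in expectation with a list of bid prices is $\Omega(\log\log K)$ and $O((\log\log K)^{14})$.*

### 5.2. Service Guarantees across Several Attributes

Suppose each fulfilled order has a fixed number of attributes, such as delay, cost and emissions. A contract specifies, for every coefficient vector $c$ and threshold $s$, a minimum fraction of orders with $c^\top a\le s$. These are constraints of multivariate stochastic dominance type (Dentcheva and Ruszczyński 2009).

If $c$ and $s$ are specified to $B$ bits, there are $K=2^{\Theta(B)}$ metrics. The O2O guarantee calls for order $B/\epsilon^2$ scenarios. The ranges are halfspaces, so Theorem 1 needs only $O((\epsilon^{-1}\log(B/\epsilon))^{14})$, which is polylogarithmic in the number of bits.

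## 6. Concluding Remarks

For semi-algebraic metrics, learning a list of weight vectors takes exponentially fewer scenarios than the regret of online learning suggests, although the number must still grow with $K$.

The result concerns the number of scenarios only. Algorithm 1 enumerates subsets of blocks, its rounding maps are expensive to construct, and the exponent 14 makes the improvement asymptotic. We have not determined the correct exponent. We also have no lower bound for signed weights with slack exactly zero. Finally, semi-algebraic structure beyond finite VC dimension is used only in Proposition 3. We leave open whether Theorem 1 holds for every family of finite VC dimension.

## Appendix A. Proofs

We use two published facts.

**VC bounds** (Vershynin 2018, Section 8.3). Since the range family and its dual have finite VC dimension, there is $C_0\ge1$, depending only on $\Pi$, with the following property. For any points $a_i$, ranges $R_i$ and independent uniform signs $\sigma_i$,
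$$\mathbb E\sup_b\Big|\sum_{i=1}^n\sigma_i\mathbf 1[a_i\in R_b]\Big|\le C_0\sqrt n,\qquad \mathbb E\sup_a\Big|\sum_{i=1}^n\sigma_i\mathbf 1[a\in R_i]\Big|\le C_0\sqrt n.\tag{4}$$
By Jensen's inequality, the first bound also holds with $\nu_i(R_b)$ in place of $\mathbf 1[a_i\in R_b]$. Symmetrization then gives, for independent random $\nu_1,\dots,\nu_n\in\mathcal P(X)$,
$$\mathbb E\operatorname{dist}\Big(\frac1n\sum_i\nu_i,\ \frac1n\sum_i\mathbb E\nu_i\Big)\le\frac{2C_0}{\sqrt n}.\tag{5}$$
In particular, every $\nu\in\mathcal P(X)$ is within distance $\alpha$ of the empirical distribution of some $\lceil4C_0^2/\alpha^2\rceil$ points of $X$, with repetitions allowed.

**Quantifier elimination** (Basu et al. 1996). Let $\Psi(s,x,b)$ be a Boolean combination of sign conditions on at most $q\ge2$ real polynomials of degree at most $d\ge2$. Then
$$\{s\in\mathbb R:\ \exists x\in\mathbb R^L\ \forall b\in\mathbb R^{r'}\ \Psi(s,x,b)\}$$
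has at most $(qd)^{O((L+1)(r'+1))}$ connected components.

### A.1. Proof of Proposition 2

The function $V_t$ is a minimum of affine functions whose slopes have $\ell_1$ norm at most one. It is therefore concave and 1-Lipschitz. Clearly $V_0(0)=0$.

Let $F(p)$ be the expression minimized in $V_t(y)$, and let $p^*$ be its minimizer. By Pinsker's inequality, $F$ is $(1/\epsilon)$-strongly convex in $\ell_1$, so
$$F(p)\ge V_t(y)+\|p-p^*\|_1^2/(2\epsilon).$$
The function
$$h(p)=\phi^\circ(\theta(p))+\theta(p)^\top u=\max_{u'\in[0,1]^K}\{\phi(u')+\theta(p)^\top(u-u')\}$$
is 1-Lipschitz in $\ell_1$. Since $x^2/(2\epsilon)-x\ge-\epsilon/2$ for all $x$,
$$V_{t+1}(y+u)=\min_p\{F(p)+h(p)\}\ge V_t(y)+h(p^*)-\epsilon/2.$$
Proposition 1 gives $h(p^*)\ge\mathrm{OPT}-\|u-g(\theta_t(y))\|$. This proves (1).

For (2), take a supergradient $\theta$ of $\phi$ at $u$. It has $\|\theta\|_1\le1$, so $\theta=\theta(p)$ for some $p$. Evaluate the expression defining $V_t(tu)$ at this $p$, using $\phi^\circ(\theta)+\theta^\top u=\phi(u)$ and $\mathrm{KL}(p)\le\ln(2K)$. ■

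### A.2. Proof of Proposition 3

Set
$$m=\lceil16C_0^2/\tau^2\rceil,\quad L=rm,\quad\delta=\tau/(18L),\quad m'=\lceil4C_0^2/\delta^2\rceil,\quad\alpha_i=\tau/2+\delta+6i\delta.$$
Regard $x\in\mathbb R^L$ as a sequence of $m$ points of $\mathbb R^r$, and let $\operatorname{emp}(x)$ be their empirical distribution. Let $\mathcal E$ be the set of empirical distributions of $m'$ points of $X$, so that $|\mathcal E|\le|X|^{m'}$. For $\nu\in\mathcal P(X)$, let $\hat\nu$ be the first element of $\mathcal E$, in a fixed order, within distance $\delta$ of $\nu$.

For $\lambda\in\mathcal E$ and $0\le i\le L$, define
$$\psi_\lambda(x_1,\dots,x_i)=\inf_{x_{i+1},\dots,x_L}\operatorname{dist}(\operatorname{emp}(x),\lambda).$$
Then $|\psi_\lambda-\psi_{\lambda'}|\le\operatorname{dist}(\lambda,\lambda')$. At the empty prefix, $\psi_\lambda\le\tau/2<\alpha_0$ by (5).

*Sublevel sets have few components.* Fix a prefix $x_{<i}$ and a level $\alpha$. The condition $|\operatorname{emp}(x)(R_b)-\lambda(R_b)|<\alpha$ is a Boolean function of $m+m'$ instances of $\Pi$. Its left side takes finitely many values, so the condition holds for all $b$ exactly when $\operatorname{dist}(\operatorname{emp}(x),\lambda)<\alpha$. By quantifier elimination, the set $\{s:\psi_\lambda(x_{<i},s)<\alpha\}$ has at most $W$ components, where
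$$\ln W=O(L\ln(m+m'))=O(\tau^{-2}\ln(1/\tau)).$$

*The map.* For each prefix $x_{<i}$ and each $\lambda\in\mathcal E$, mark one point in every component of
$$U_\lambda=\{s:\psi_\lambda(x_{<i},s)<\alpha_{i-1}+3\delta\}.$$
Let $G(x_{<i})$ be the set of all these marked points, numbered $1,2,\dots$ in increasing order. It depends only on the prefix, and has at most $\bar G=W|X|^{m'}$ elements.

Given $\nu$, we choose $x_1,\dots,x_L$ in turn, maintaining $\psi_{\hat\nu}(x_1,\dots,x_i)<\alpha_i$. At step $i$, use a fixed rule to choose $s_0$ with $\psi_{\hat\nu}(x_{<i},s_0)<\alpha_{i-1}$. Let $I$ be the component of $\{s:\psi_{\hat\nu}(x_{<i},s)<\alpha_i\}$ containing $s_0$.

If $\lambda\in\mathcal E$ and $\operatorname{dist}(\lambda,\hat\nu)\le3\delta$, then $s_0\in U_\lambda$, and the component of $U_\lambda$ containing $s_0$ lies inside $I$. Hence
$$I\text{ contains one of the at most }W\text{ points marked for }\lambda.\tag{6}$$
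Taking $\lambda=\hat\nu$ shows that $I\cap G(x_{<i})$ is nonempty. Its points have consecutive numbers. Let $x_i$ be the point whose number is divisible by the highest power of two. It is unique, because one of any two consecutive multiples of $2^e$ is a multiple of $2^{e+1}$.

Set $\operatorname{Round}(\nu)=\operatorname{emp}(x)$. Its distance from $\nu$ is less than $\alpha_L+\delta\le\tau$, which proves part 1.

*Counting values.* Fix $\nu_0$ and let $\lambda=\hat\nu_0$. If $\operatorname{dist}(\nu,\nu_0)\le\delta$, then $\operatorname{dist}(\hat\nu,\lambda)\le3\delta$, so (6) holds at every step with this same $\lambda$.

For some $0\le e\le\log_2\bar G$, the number of $x_i$ is the only multiple of $2^e$ among the numbers of the points in $I\cap G(x_{<i})$. It is therefore obtained by taking the number of a point marked for $\lambda$ and rounding it up or down to a multiple of $2^e$. Given the prefix, this leaves at most $2W(1+\log_2\bar G)$ choices for $x_i$. Consequently,
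$$N\le\big(2W(1+\log_2\bar G)\big)^L,$$
which proves part 2.

Over all inputs, at most $\bar G^L$ vectors $x$ occur. Let $X'$ consist of $X$ and the points of these vectors. Then $\ln|X'|=O(\tau^{-8}\ln|X|)$, which proves part 3. ■

### A.3. Proof of Proposition 4

Let $E$ be the set of indices with $\operatorname{dist}(\bar\nu,\bar\nu^{-j})>\delta$. Necessarily $E\subseteq J$. For each $j\in E$, choose a range $R_j$ and a sign $s_j$ such that $s_j(\bar\nu^{-j}(R_j)-\bar\nu(R_j))>\delta$. With $\xi_j=\mathbf 1[j\notin J']$, we have
$$\mathbb E[(\xi_j-\rho)\,\nu_{J'}(R_j)]=\rho\,(\bar\nu^{-j}(R_j)-\bar\nu(R_j)).$$
Multiply by $s_j$, sum over $E$, and bound the integral against $\nu_{J'}$ by a supremum. Symmetrization and the second bound in (4), applied conditionally on $\xi$, give
$$\rho\delta|E|\le\mathbb E\sup_a\sum_{j\in E}s_j(\xi_j-\rho)\mathbf 1[a\in R_j]\le2\,\mathbb E\sup_a\Big|\sum_{j\in E}\sigma_j\xi_j\mathbf 1[a\in R_j]\Big|\le2C_0\sqrt{\rho|E|}.$$
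Thus $|E|\le Q:=4C_0^2/(\rho\delta^2)$. ■

### A.4. Proof of Theorem 1

*Parameters.* We have $\ln\ln|X_0|=O(H)$. By part 3 of Proposition 3, $\ln\ln|X_\ell|=O(H\ln(1/\tau))$ at every level. Since $H\le1/\tau$, part 2 holds at all levels with a common $N$ satisfying $\ln N=O(\tau^{-4}\ln(1/\tau))$. Set
$$M=\lceil4HQ/\epsilon\rceil,\qquad n=\lceil(16C_0^2+2H\ln N)/\epsilon^2\rceil.$$
As $Q=O(H\tau^{-6})$, this gives $T=Mn=O(\tau^{-13}\ln(1/\tau))=O((H/\epsilon)^{14})$.

*Step 1: the recursion preserves progress.* Fix the offline scenarios. For each call and each subset $J'$, define an error $\mathrm{err}_{J'}$. At level zero it is $\|w(\nu_{J'})-g(\theta)\|$. At higher levels it is the average of the errors of the two subcalls. The error of the call itself is $\mathrm{err}=\mathbb E[\mathrm{err}_{J'}]$, averaged over the thinning.

We claim that the output $(\nu,\mu)$ of every call $\operatorname{Advance}(\ell,t,y,J)$ satisfies
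$$\|w(\nu)-g(\mu)\|\le\mathrm{err}+(\ell+1)\tau,\tag{7}$$
$$V_{t+2^\ell}\big(y+2^\ell w(\nu)\big)-V_t(y)\ge2^\ell\big(\mathrm{OPT}-\epsilon/2-\mathrm{err}-(\ell+1)\tau\big).\tag{8}$$

For each $J'$, both inequalities hold for $(\nu_{J'},\mu_{J'})$, with $\mathrm{err}_{J'}+\ell\tau$ in place of $\mathrm{err}+(\ell+1)\tau$. At level zero, this follows from the definition and (1). At higher levels, it follows by induction: average (7) and add (8) over the two subcalls.

Now average over $J'$. The maps $\nu\mapsto w(\nu)$ and $\mu\mapsto g(\mu)$ are linear, the norm is convex, and $V_{t+2^\ell}$ is concave. Both inequalities therefore hold for $(\bar\nu,\mu)$ with $\mathrm{err}+\ell\tau$. Rounding changes $w(\bar\nu)$ by at most $\tau$, and the potential is 1-Lipschitz. This proves the claim.

For the top call, $H\tau=\epsilon$ and $\ln(2K)/(\epsilon2^{H-1})\le\epsilon$. Combining (2), (7) and (8) yields
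$$\phi(g(\mu))\ge\mathrm{OPT}-\tfrac72\epsilon-2\,\mathrm{err}.\tag{9}$$

*Step 2: most blocks face a short list.* Follow a random path from the top call. At each level, draw the thinning $J'$, and at each positive level, enter one of its two subcalls uniformly at random. Let $J^*$ be the thinning drawn at level zero, and let $\theta^*$ be the weight vector of that call. The error of the top call is the average of $\|w(\nu_{J^*})-g(\theta^*)\|$ over paths. The choices defining a path are independent of the scenarios.

Fix these choices. Whenever the path enters a second subcall, consider the first subcall that precedes it. List these calls in order as $i=1,\dots,q$, where $q<H$. Their levels $\ell_i$, starting times $t_i$ and block sets $J_i$ are determined by the path alone. So is the time $t^*$ of the final call. We have $\theta^*=\theta_{t^*}(y_q)$, where
$$y_0=0,\qquad y_i=y_{i-1}+2^{\ell_i}w\big(\operatorname{Round}_{\ell_i}(\bar\nu_i(y_{i-1}))\big).$$
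Here $\bar\nu_i(y)$ denotes the average computed in line 3 of $\operatorname{Advance}(\ell_i,t_i,y,J_i)$.

Let $\bar\nu_i^{-j}(y)$ be the same average conditioned on $j\notin J'$. For a given $y$, computing $\nu_{J'}$ reads only the blocks in $J'$. Hence the function $y\mapsto\bar\nu_i^{-j}(y)$ does not depend on block $j$. Define $Y_0^j=\{0\}$ and
$$Y_i^j=\Big\{y+2^{\ell_i}w(\operatorname{Round}_{\ell_i}(\nu)):\ y\in Y_{i-1}^j,\ \nu\in\mathcal P(X_{\ell_i}),\ \operatorname{dist}(\nu,\bar\nu_i^{-j}(y))\le\delta\Big\}.$$
The set $\Theta_j=\{\theta_{t^*}(y):y\in Y_q^j\}$ does not depend on block $j$, and $|\Theta_j|\le N^H$ by Proposition 3.

Apply Proposition 4 to each of the $q$ calls at its actual starting state. For all but at most $HQ$ indices $j$, we have $\operatorname{dist}(\bar\nu_i(y_{i-1}),\bar\nu_i^{-j}(y_{i-1}))\le\delta$ for every $i$. For these $j$, induction gives $y_i\in Y_i^j$, and so $\theta^*\in\Theta_j$.

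*Step 3: the estimates are accurate.* Let $\tilde g(\theta)=\mathbb E_{\omega\sim P}\,w(\operatorname{lift}(\mathcal O(\theta,\omega)))$, which is within $\eta$ of $g(\theta)$. Define
$$\Delta_j(\theta)=\Big\|\frac1n\sum_{\omega\in\text{block }j}w(\operatorname{lift}(\mathcal O(\theta,\omega)))-\tilde g(\theta)\Big\|\le1.$$
For fixed $\theta$, (5) gives $\mathbb E\Delta_j(\theta)\le2C_0/\sqrt n$. Changing one scenario changes $\Delta_j(\theta)$ by at most $1/n$. By the bounded differences inequality, $\Delta_j(\theta)-\mathbb E\Delta_j(\theta)$ is sub-Gaussian with variance proxy $1/(4n)$. Conditioning on the other blocks and applying the sub-Gaussian maximal inequality gives
$$\mathbb E\max_{\theta\in\Theta_j}\Delta_j(\theta)\le\frac{2C_0}{\sqrt n}+\sqrt{\frac{H\ln N}{2n}}\le\epsilon.$$
If $|J^*|\ge M/4$, then Step 2 implies
$$\|w(\nu_{J^*})-g(\theta^*)\|\le\eta+\frac{4HQ}{M}+\frac1{|J^*|}\sum_{j\in J^*}\max_{\theta\in\Theta_j}\Delta_j(\theta).$$
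The expectation of the right side over the scenarios is at most $\eta+2\epsilon$.

Each block belongs to $J^*$ independently with probability $(1-\rho)^H\ge1/2$. By Hoeffding's inequality, $\Pr(|J^*|<M/4)\le e^{-M/8}\le8/M\le\epsilon$. The error on such a path is at most one. Therefore $\mathbb E[\mathrm{err}]\le\eta+3\epsilon$, and (9) implies (3).

*Step 4: the online phase.* Given $\mu$, the outcomes $f_\gamma$ are independent, and $\mathbb E[\bar f\mid\mu]=g(\mu)$. Applying (5) to their lifts gives
$$\mathbb E\|\bar f-g(\mu)\|\le2\eta+2C_0/\sqrt\Gamma.$$
Together with (3) and the Lipschitz continuity of $\phi$, this proves the theorem. ■

### A.5. Proof of Theorem 2

*The instances.* Set
$$\kappa=\eta/2,\quad\beta=\eta/4,\quad D=6\cdot16^T,\quad p=\beta^D,\quad A=1+\lceil32\beta^{-DT-1}\rceil.$$
Since $\beta\le1/8$, we have $A\le\beta^{-DT-3}$. Also $D(DT+3)\le512^{T+1}$, so $A^D\le K$. Take a complete $A$-ary tree of depth $D$ whose leaves, from left to right, are nonempty intervals partitioning $[K]$. Identify each node with the union of its leaves.

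A distribution in the family is specified by a *preferred child* $c(v)$ of each internal node $v$. A scenario shows a set of children at each internal node, independently across nodes:

- With probability $15/16$, the node is labelled *sharp*, and only $c(v)$ is shown.
- Otherwise it is labelled *blurred*. Then $c(v)$ is shown, and each other child is shown independently with probability $p$.

A node is *open* if every step from the root to it goes to a shown child. The available outcomes are the idle outcome $\kappa\mathbf 1$, the all-ones vector $\mathbf 1$, and the *options at $v$* for every open sharp node $v$. The options at $v$ are all vectors that equal $1$ on $c(v)$, take values in $[0,\eta]$ on $v\setminus c(v)$, and equal $\kappa$ outside $v$.

This outcome set is determined by the scenario alone. Each outcome is within $\eta$ of the indicator of a possibly empty interval. The oracle returns $\mathbf 1$ at $\theta=0$, and any maximizer otherwise. Let $\phi(u)=-\max_k(u_k-\kappa)^+$, so that $\mathrm{OPT}=0$.

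For a weight vector $\theta$, write $m(v)=\sum_{k\in v}|\theta_k|$. Call $\theta^\top(f-\kappa\mathbf 1)$ the *gain* of an outcome $f$.

*Part 1.* In each leaf, give one coordinate the weight $-A^{-e}$, where $e$ counts the non-preferred steps leading to that leaf. Give all other coordinates weight zero. At every internal node,
$$m(v)-m(c(v))=\tfrac{A-1}{A}\,m(c(v)).$$
Every option at $v$ thus has gain at most $(2\kappa-1)\,m(c(v))<0$. The vector $\mathbf 1$ also has negative gain. The oracle always selects the idle outcome, and the regret is zero.

*Part 2.* Draw the preferred children independently and uniformly. Let $v_0\supset v_1\supset\dots\supset v_D$ be the path from the root through preferred children. Fix a period, and let $\theta$ be its weight vector. We show that the selected outcome equals $1$ on $v_D$ with probability at least $3/4$. This outcome is $\mathbf 1$ if $\theta=0$. Otherwise, rescale so that $m(v_0)=1$, which does not change the set of maximizers.

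First, we show that the mass drops sharply somewhere on the path. Let $C(v)$ be the set of children of $v$ shown in all $T$ offline scenarios. Given these scenarios and $\theta$, the variables $c(v)$ are independent and uniform on $C(v)$, because the likelihood is constant on that set and zero outside it.

The sizes $|C(v_i)|$, for $0\le i<D$, are independent. With probability $16^{-T}$, the node $v_i$ is blurred in every offline scenario. In that case, $|C(v_i)|-1$ is binomial with mean $(A-1)p^T\ge32/\beta$. By Chebyshev's inequality, it is then at least $16/\beta$ with probability at least $1/2$. The probability that no $i$ has $|C(v_i)|\ge16/\beta$ is therefore at most
$$\exp(-D\cdot16^{-T}/2)=e^{-3}<1/16.$$

Given the scenarios and $\theta$, reveal the path until the first such $i$. The next node is uniform on $C(v_i)$, and fewer than $1/\beta$ children of $v_i$ have mass exceeding $\beta\,m(v_i)$. So $m(v_{i+1})>\beta\,m(v_i)$ with conditional probability at most $1/16$.

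Hence, with probability at least $7/8$, some $j<D$ satisfies $m(v_{j+1})\le\beta\,m(v_j)$. Take the first such $j$. Then $m(v_j)\ge\beta^j$.

Now condition on $\theta$ and the preferred children, and draw the current scenario. The node $v_j$ is always open, and it is sharp with probability $15/16$. In that case, its best option has gain at least
$$-(1-\kappa)\,m(v_{j+1})+\kappa\big(m(v_j)-m(v_{j+1})\big)\ge(\kappa-\beta)\,m(v_j)\ge\beta^D.$$

Let $Z$ be the total mass of the shown non-preferred children of $v_0,\dots,v_{D-1}$. The non-preferred children of these nodes are disjoint, and each is shown with probability $p/16$. Thus $\mathbb EZ\le\beta^D/16$, and $Z<\beta^D$ with probability at least $15/16$. Every open node off the path lies in one of these shown children, so its options have gain at most $Z$.

With probability at least $7/8-2/16=3/4$, all these events occur. Every maximizer is then either $\mathbf 1$ or an option at a node of the path, and so equals $1$ on $v_D$.

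For the first coordinate $k$ of $v_D$, it follows that $\mathbb E\bar f_k\ge3/4$. Therefore $\mathbb E[\mathrm{Reg}]\ge3/4-\kappa\ge1/2$. This bound is an average over the family, so it holds for some distribution in it. ■

### A.6. Proof of Corollary 1

For the upper bound, define $V_t$ using distributions on $\{0,-e_1,\dots,-e_K\}$. Every supergradient of a nonincreasing 1-Lipschitz concave function lies in the convex hull of this set. Proposition 2 and Theorem 1 therefore hold as before, with $\eta=0$, and all the weight vectors produced are nonpositive.

For the lower bound, use the construction of Appendix A.5 with parameter $\eta=1/2$. At each node $v$, keep only the option that vanishes on $v\setminus c(v)$. This is a best option at $v$ whenever $\theta\le0$, so the proof is unchanged.

The retained option is the indicator of $c(v)$ plus $\kappa$ times the indicators of the two intervals outside $v$. Divide all outcomes, and the threshold in $\phi$, by $1+2\kappa=3/2$. Every outcome becomes a convex combination of interval indicators, and the expected regret is at least $1/3$ whenever $\ln K\ge512^{T+1}\ln8$. ■
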